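# Barycenter estimation in metric spaces under a variance inequality: pointwise entropy and minimax rates

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the estimation of a barycenter in a separable metric space from $n$ independent observations, under a variance inequality with exponent $\beta\in(0,1]$. For bounded problems in which balls of radius $r$ around the barycenter have $\varepsilon$-entropy at most $(Cr/\varepsilon)^D$, Ahidar-Coutrix, Le Gouic and Paris bounded the excess risk of the empirical barycenter by $n^{-2/(D(2-\beta))}$ when $D>2$. Under the same assumptions, we construct a penalized estimator with the rate $n^{-1/(2-\beta)}$ for every $D$. Its guarantee involves only the number of balls of radius $r/16$ needed to cover the ball of radius $r$ around the barycenter. A trimmed version, tuned to the confidence level, needs a second moment in place of boundedness. We show that the new rate is minimax optimal in the worst case over metric spaces, and that the empirical barycenter can fail to attain it for every $D\ge2$.

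## 1 Introduction

Let $(S,d)$ be a separable metric space and let $P\in\mathcal P_2(S)$, that is, $P$ is a Borel probability measure for which
$$F(b):=\int_S d(x,b)^2\,dP(x)$$
is finite. Fix a nonempty set $B\subset S$ and suppose that $F$ has a minimizer $\bar b$ on $B$. When $B=S$, this point is a barycenter, or Fréchet mean, of $P$. We observe independent $X_1,\dots,X_n$ with law $P$ and empirical measure $P_n$, and we judge a point $b\in B$ by its excess risk
$$\mathcal E(b):=F(b)-F(\bar b).$$
The usual estimator is an empirical barycenter $b_n\in\arg\min_{b\in B}P_n\,d(\cdot,b)^2$.

Ahidar-Coutrix et al. (2018) analysed $b_n$ under two assumptions. Below, $B(b,r)$ is a closed ball and $N(E,d,\varepsilon)$ is the least number of closed balls of radius $\varepsilon$ in $S$ that cover $E$.

**Assump. (A1):** For some $K>0$ and $\beta\in(0,1]$, every $b\in B$ satisfies $d(b,\bar b)^2\le K\,\mathcal E(b)^\beta$.

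**Assump. (A2):** For some $C,D>0$ and all $0<\varepsilon\le r\le\rho:=\operatorname{diam}(B)$,
$$\log N(B\cap B(\bar b,r),d,\varepsilon)\le (Cr/\varepsilon)^D .$$

**Theorem** (Theorem 1 and Statements 25–27 in Ahidar-Coutrix et al., 2018). *If $B$ and the support of $P$ are bounded and (A1), (A2) hold, then with probability at least $1-2e^{-t}$,*
$$\mathcal E(b_n)\le A\max\Big\{\alpha_n,\Big(\frac tn\Big)^{\frac1{2-\beta}},\frac tn\Big\},\qquad
\alpha_n=\begin{cases}n^{-\frac1{2-\beta}}&\text{if }D<2,\\ (\log n)^{\frac2{2-\beta}}\,n^{-\frac1{2-\beta}}&\text{if }D=2,\\ n^{-\frac{2}{D(2-\beta)}}&\text{if }D>2,\end{cases}\tag{1.1}$$
*where $A$ does not depend on $n$ or $t$.*

We show that the deterioration at $D\ge2$ is caused by the estimator. Under the same hypotheses, a penalized estimator satisfies (1.1) with $\alpha_n$ replaced by $n^{-1/(2-\beta)}$ for every $D$, without knowing $K,\beta,C$ or $D$. For $\beta=1$ the rate improves from $n^{-2/D}$ to $1/n$. The estimator has to change: for each $D\ge2$ we give a fixed distribution for which $b_n$ converges no faster than $\alpha_n$.

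The gain comes from the fact that (A2) concerns a single point. The points of $B$ around which (A2) holds with given constants form a doubling set, however large $D$ is. If those constants were known, one could minimize over that set. Our penalty achieves the same effect adaptively. It also allows us to replace (A2) by its single instance $\varepsilon=r/16$ and, after trimming, to drop both boundedness assumptions, as Ahidar-Coutrix et al. expected should be possible.

Several lines of work have followed their paper. Its 2020 version treats more general losses, replaces (A2) by the stronger bound $N(B(\bar b,r),d,\varepsilon)\le(Cr/\varepsilon)^D$, and asks when the rates obtained under a global entropy bound are optimal. Schötz (2019) handles unbounded spaces through quadruple inequalities and the entropy of local balls at all scales. Dimension-free parametric rates are known under curvature conditions (Le Gouic et al., 2023; Escande, 2023; Brunel and Serres, 2025; Schötz, 2026), and also for heavy-tailed data under curvature or uniform convexity conditions (Bartl et al., 2025). We assume neither curvature bounds nor geodesics, and our bounds do not contain those dimension-free results. The lower bounds of Hundrieser et al. (2024) concern nearly non-unique barycenters, a different phenomenon from the one studied here.

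Our construction combines ideas of others. Without its penalty, the estimator is the trimmed min-max estimator of Bartl et al. (2025). Adding a difference of penalties to an antisymmetric test statistic is a feature of $\rho$-estimation (Baraud et al., 2017), and Baraud and Birgé (2016) obtained faster rates at special points of a density model. Local entropy at a fixed ratio goes back to Le Cam (1973) and Birgé (1983). Pointwise chaining bounds appear in Audibert and Bousquet (2007) and, more recently, in Li and Xu (2026) and Xu (2026). Penalties that adapt to a margin exponent appear in Tsybakov and van de Geer (2005), and the suboptimality of minimum contrast estimators on large classes is due to Birgé and Massart (1993). What is specific here is a penalty truncated at the distance between the two points being compared, and the resulting rates and lower bounds for barycenters.

Section 2 states the upper bounds and Section 3 the lower bounds. Section 4 contains the proofs, and Appendix A deals with measurability.

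## 2 Convergence results

Let $\mathbb D:=\{2^j:j\in\mathbb Z\}$. For $b\in B$ and $s\in\mathbb D$, define the *pointwise entropy*
$$H(b,s):=\log N(B\cap B(b,s),d,s/16)\in[0,+\infty].$$
Extend $H(b,\cdot)$ to $(0,+\infty)$ by making it constant on each interval $[s,2s)$, $s\in\mathbb D$, and put
$$\Phi_n(b,r):=\int_0^{16r}\min\Big\{1,\sqrt{H(b,u)/n}\Big\}\,du\ \le\ 16r.\tag{2.1}$$
This quantity depends on $B$ but not on $P$.

Let $n\ge2$ and $n':=\lfloor n/2\rfloor$, and fix an integer $0\le k<n'$. For $y\in\mathbb R^n$, let $\mathsf T_k(y)$ be the average of the coordinates that remain after the $k$ largest and the $k$ smallest are deleted. Put
$$V_i:=d(X_{2i-1},X_{2i})+d(X_{2i},B),\quad 1\le i\le n',\qquad \hat\sigma^2:=\frac1{n'}\sum_{i=1}^{n'-k}V_{(i)}^2,$$
where $V_{(1)}\le\dots\le V_{(n')}$ are the ordered values. With $\kappa:=27000$, define for $b,b'\in B$
$$\Delta(b,b'):=\mathsf T_k\big((d(X_i,b)^2-d(X_i,b')^2)_{i\le n}\big)+\kappa\hat\sigma\big\{\Phi_n(b,d(b,b'))-\Phi_n(b',d(b,b'))\big\}.$$
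Note that $\Delta(b,b')=-\Delta(b',b)$. Given a tolerance $\zeta>0$, a *penalized barycenter* is any $\hat b_n\in B$ such that
$$\Upsilon(\hat b_n)\le\inf_{b\in B}\Upsilon(b)+\zeta,\qquad\text{where }\ \Upsilon(b):=\sup_{b'\in B}\Delta(b,b').\tag{2.2}$$
Such a point exists and can be chosen measurably (Appendix A). The bounds below hold simultaneously for all choices. We have not optimized constants, and we make no computational claim. Our main result is the following.

**Theorem 1.** *There is a universal constant $A$ with the following property. Let $t\ge1$ and $n\ge600t$, and consider either of two settings:*

*(i) $k=\lceil t\rceil$ and $\sigma^2=F(\bar b)$;*

*(ii) $k=0$ and $\sigma$ is a number such that $d(X_1,\bar b)\le\sigma$ almost surely.*

*Suppose that the inequality in (A1) holds for all $b\in B\cap B(\bar b,A\sigma)$, and let*
$$\theta_n:=\sup\Big\{\delta\ge0:\ \delta\le A\sigma\,\Phi_n\big(\bar b,\sqrt{K\delta^\beta}\big)\Big\}.\tag{2.3}$$
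*Then, with probability at least $1-10e^{-t}$,*
$$\mathcal E(\hat b_n)\le A\max\Big\{\theta_n,\Big(\frac{K\sigma^2t}{n}\Big)^{\frac1{2-\beta}}\Big\}+4\zeta .$$

Only balls centered at $\bar b$ enter the bound, and $H(b,\cdot)$ may be infinite at other points. In setting (i), neither $B$ nor the support of $P$ needs to be bounded. In setting (ii), the estimator does not depend on $t$. The simplest case is that of bounded pointwise entropy.

**Corollary 2.** *In the setting of Theorem 1, suppose that $H(\bar b,s)\le m$ for all $s\in\mathbb D$. Then, with probability at least $1-10e^{-t}$,*
$$\mathcal E(\hat b_n)\le A'\Big(\frac{K\sigma^2(m+t)}{n}\Big)^{\frac1{2-\beta}}+4\zeta,$$
*where $A'$ is universal.*

Assumption (A2) implies this condition with $m=(16C)^D$, which gives the improvement of (1.1).

**Corollary 3.** *Suppose that $B$ and the support of $P$ are bounded and that (A1) and (A2) hold, with any $D>0$. Take $k=0$ and $\zeta=1/n$. Then for all $n\ge2$ and $t>0$, with probability at least $1-2e^{-t}$,*
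$$\mathcal E(\hat b_n)\le A'\max\Big\{n^{-\frac1{2-\beta}},\Big(\frac tn\Big)^{\frac1{2-\beta}},\frac tn\Big\},$$
*where $A'$ depends only on $K,C,D$ and $R:=\sup\{d(b,x):b\in B,\ x\in\operatorname{supp}P\}$.*

If (A1) holds on all of $B$, these bounds also control $d(\hat b_n,\bar b)^2\le K\mathcal E(\hat b_n)^\beta$. Theorem 1 also covers pointwise entropies that grow at small scales.

**Corollary 4.** *In the setting of Theorem 1, suppose that $H(\bar b,s)\le(C/s)^D$ for all $s\in\mathbb D$. Then $\theta_n\le A'\vartheta_n$, where $A'$ depends only on $K,\beta,C,D,\sigma$ and*
$$\vartheta_n:=\begin{cases}n^{-\frac{2}{4-(2-D)\beta}}&\text{if }D<2,\\ (\log n)/\sqrt n&\text{if }D=2,\\ n^{-1/D}&\text{if }D>2.\end{cases}$$

These are the rates of Theorem 4 in Ahidar-Coutrix et al. (2018). There they are obtained for bounded problems under the following global condition, which implies the hypothesis of Corollary 4 with $C$ replaced by $16C\rho$.

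**Assump. (A3):** For some $C,D>0$ and all $0<\varepsilon\le\rho$, $\log N(B,d,\varepsilon)\le(C\rho/\varepsilon)^D$.

**Example 5** (Random compact sets). Let $S=B$ be the space of nonempty compact subsets of the unit ball of $\mathbb R^p$, $p\ge3$, with the Hausdorff metric. Suppose that (A1) holds with $\beta=1$. Let $\nu(s)$ be the number of Euclidean balls of radius $s$ needed to cover the set $\bar b$. Every element of $B(\bar b,s)$ lies in a fixed union of $\nu(s)$ balls of radius $2s$. Inside the unit ball, this union is covered by $65^p\nu(s)$ balls of radius $s/16$. Approximating a set by the centers of the small balls that it meets gives
$$H(\bar b,s)\le65^p\,\nu(s)\log2 .$$
If $\bar b$ is finite, the same count shows that (A2) holds with $D=p$. Adding to $\bar b$ the subsets of a fine grid near one of its points shows that no smaller $D$ works. Thus (1.1) guarantees $n^{-2/p}$, whereas Corollary 3 guarantees $1/n$. If $\bar b$ is a rectifiable curve, Corollary 4 applies with $D=1$ and gives $n^{-2/3}$, whereas (A3), with $D=p$, gives $n^{-1/p}$. The same estimator achieves both rates.

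## 3 Lower bounds

We first show that (1.1) cannot be improved for the empirical barycenter.

**Theorem 6.** *Let $D\ge2$ and $\beta\in(0,1]$. There exist compact spaces $B\subset S$, a measure $P$ on $S$ and $c>0$ such that (A1) holds with $K=3$ and exponent $\beta$, (A2) holds with exponent $D$, and for all large $n$, with probability at least $1/2$, every empirical barycenter over $B$ satisfies $\mathcal E(b_n)\ge c\,\alpha_n$.*

Next, the fixed point (2.3) is unavoidable for every monotone entropy profile. For $h:\mathbb D\to[5,+\infty)$, define $\Phi_n^h(r)$ by (2.1) with $h$ in place of $H(b,\cdot)$.

**Theorem 7.** *Let $h:\mathbb D\to[5,+\infty)$ be nonincreasing. There exist compact spaces $B\subset S$, with $H(b,s)\le h(s)$ for all $b\in B$ and $s\in\mathbb D$, for which the following holds. Let $n\ge1$, and let $\beta,\delta\in(0,1]$ satisfy*
$$\delta\le\tfrac1{480}\,\Phi_n^h(\delta^{\beta/2}).\tag{3.1}$$
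*Then for every measurable $\tilde b:S^n\to B$ there is a measure $P$, satisfying (A1) with $K=1$ and exponent $\beta$ and with $d(X_1,\bar b)\le4$ almost surely, such that*
$$\mathbb P\big(\mathcal E(\tilde b(X_1,\dots,X_n))\ge\delta\big)\ge1/4 .$$

Conditions (2.3) and (3.1) differ only in their constants. In particular, we obtain the following.

**Corollary 8.** *Let $D>0$ and $\beta\in(0,1]$.*

*(a) For $h\equiv m$ with $5\le m\le n$, the conclusion of Theorem 7 holds with $\delta=(m/(900n))^{1/(2-\beta)}$, on a space where (A2) holds at every point with exponent $D$ and some $C=C(m,D)$.*

*(b) For $h(s)=5\max\{1,s^{-D}\}$, it holds for some $c>0$ and all large $n$ with $\delta=c\,\vartheta_n$, on a space satisfying (A3) with exponent $D$.*

At a fixed confidence level and in the worst case over metric spaces, the minimax rate is therefore $n^{-1/(2-\beta)}$ under (A1) and (A2), and $\vartheta_n$ under (A1) and (A3). The second fact answers, in this worst-case sense and for the squared distance, the optimality question in Section 2.4 of the 2020 version of Ahidar-Coutrix et al. Particular spaces may allow faster rates.

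## 5-line notation for the proofs

Throughout Section 4, $Pf$ denotes $\int f\,dP$, and $W(x):=d(x,\bar b)$ and $r_b:=d(b,\bar b)$. In Section 4.1, the letter $c$ denotes universal constants that may change from line to line and do not depend on $A$.

## 4 Proofs

### 4.1 Proof of Theorem 1

In both settings $PW^2\le\sigma^2$. If $\sigma=0$, then $\hat\sigma=0$ and $\Delta(b,\bar b)=\mathcal E(b)$ almost surely, and the result is immediate. So let $\sigma>0$. Put $q:=\lceil t\rceil$, so that $k\in\{0,q\}$, and $\eta:=8q/n'$. Since $n\ge600t$,
$$\eta\le1/12,\qquad 16q/n\le\eta\le24q/n\le48t/n .$$

We use Chernoff's bounds for a sum $Z$ of independent $[0,1]$-valued variables:
$$\mathbb P(Z\ge8\mu)\le e^{-8\mu}\ \text{ if }\mathbb EZ\le\mu,\qquad \mathbb P(Z\le\mathbb EZ/2)\le e^{-\mathbb EZ/8}.\tag{4.1}$$
Let $Y_1,\dots,Y_N\ge0$ be i.i.d. with $\mathbb EY_1^2\le w^2$. Applying the first bound to $Z=\sum_i\min\{1,qY_i^2/(8Nw^2)\}$ with $\mu=q/8$ gives the following fact.

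$(\ast)$ *With probability at least $1-e^{-q}$, fewer than $q$ of the $Y_i$ reach $w\sqrt{8N/q}$, and the squares of the others sum to at most $8Nw^2$.*

The proof rests on three lemmas. Under a second moment assumption, $\hat\sigma$ may be much smaller than $\sigma$. The first lemma shows that it nevertheless controls $W$ outside a set of small measure.

**Lemma 9.** *There are a deterministic Borel set $G$ and a deterministic number $\varsigma\in[9\sigma\sqrt\eta,\,36\sigma]$ such that*
$$P(G^c)\le3\eta,\qquad P(W^2\mathbf 1_G)\le\varsigma^2,\qquad W\le\varsigma/\sqrt\eta\ \text{ on }G,$$
*and, with probability at least $1-2e^{-q}$,*
$$\hat\sigma\le9\sigma\qquad\text{and}\qquad\varsigma\le18\hat\sigma+9\sigma\sqrt\eta .$$

*Proof.* Let $V(x,y):=d(x,y)+d(y,B)\le W(x)+2W(y)$, so that $\mathbb EV_1^2\le9\sigma^2$. The bound $\hat\sigma\le9\sigma$ follows from $(\ast)$ in setting (i) and is automatic in setting (ii).

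Choose $\tau\ge0$ with $\mathbb P(V_1>\tau)\le\eta\le\mathbb P(V_1\ge\tau)$, and put $v^2:=\mathbb E(V_1\wedge\tau)^2$. Then $\eta\tau^2\le v^2\le9\sigma^2$. Define $\varsigma:=9(v+\sigma\sqrt\eta)$. If $\tau>0$, the variable $Z:=\tau^{-2}\sum_{i\le n'}(V_i\wedge\tau)^2$ has mean at least $n'\eta=8q$. By (4.1), with probability at least $1-e^{-q}$,
$$n'\hat\sigma^2\ge\tau^2(Z-q)\ge\tau^2\,\mathbb EZ/4=n'v^2/4 .$$
Hence $v\le2\hat\sigma$, which is trivial if $\tau=0$. This proves the second probabilistic claim.

By Fubini's theorem and Markov's inequality, some $y_0\in S$ satisfies
$$P\{x:V(x,y_0)>\tau\}\le3\eta,\qquad P(V(\cdot,y_0)\wedge\tau)^2\le3v^2 .$$
Let $G:=\{x:V(x,y_0)\le\tau\}$. Given $\varepsilon>0$, pick $z\in B$ with $d(y_0,z)\le d(y_0,B)+\varepsilon$, so that $d(x,z)\le V(x,y_0)+\varepsilon$. By the triangle inequality, $d(x,z)^2-W(x)^2$ is at most both $-r_z^2+2r_zd(x,z)$ and $r_z^2+2r_zW(x)$. Integrate the first bound on $G$ and the second on $G^c$. Since $P(G^c)\le1/4$ and $\bar b$ minimizes $F$ on $B$,
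$$0\le\mathcal E(z)\le-\tfrac12r_z^2+2r_z\big(\sqrt3\,v+\varepsilon+\sigma\sqrt{3\eta}\big).$$
Thus $r_z\le7(v+\sigma\sqrt\eta)+4\varepsilon$. Using $W\le d(\cdot,z)+r_z$ and letting $\varepsilon\to0$, we get
$$W\le V(\cdot,y_0)+7(v+\sigma\sqrt\eta).$$
Both bounds on $W\mathbf 1_G$ follow, because $\tau\le v/\sqrt\eta$. $\square$

For $b\in B$, define
$$g_b(x):=d(x,b)^2-W(x)^2-r_b^2,\qquad f_b:=g_b\mathbf 1_G .$$
The triangle inequality gives
$$|g_b|\le2r_bW,\qquad\mathcal E(b)=r_b^2+Pg_b,\qquad|Pg_b-Pf_b|\le2r_b\sigma\sqrt{3\eta}.\tag{4.2}$$
The second lemma reduces the trimmed mean to an ordinary empirical process.

**Lemma 10.** *With probability at least $1-3e^{-q}$, we have $P_n(W^2\mathbf 1_G)\le8\varsigma^2$ and, for all $b\in B$,*
$$\Big|\mathsf T_k\big((d(X_i,b)^2-W(X_i)^2)_{i\le n}\big)-\mathcal E(b)-(P_n-P)f_b\Big|\le c\,\sigma r_b\sqrt{t/n}.$$

*Proof.* Let $J:=\{i:X_i\in G\}$. By (4.1), each of the inequalities $P_n(W^2\mathbf 1_G)\le8\varsigma^2$ and $n-|J|\le24\eta n$ fails with probability at most $e^{-q}$. For the first one we use $\eta W^2\mathbf 1_G/\varsigma^2\in[0,1]$. By $(\ast)$, outside a third event of probability at most $e^{-q}$, fewer than $q$ indices satisfy $W(X_i)\ge14\sigma/\sqrt\eta$. In setting (ii) there is no such index.

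Work outside these three events and fix $b$. Let $I$ be the set of indices retained in $\mathsf T:=\mathsf T_k((g_b(X_i))_{i\le n})$. By (4.2) and the definition of trimming, $|g_b(X_i)|\le28r_b\sigma/\sqrt\eta$ for $i\in I$. By Lemma 9, $|g_b(X_i)|\le72r_b\sigma/\sqrt\eta$ for $i\in J$. Moreover $|I\triangle J|\le25\eta n$. Hence
$$|\mathsf T-P_nf_b|\le\frac{2k}{n}|\mathsf T|+\frac1n\sum_{i\in I\triangle J}|g_b(X_i)|\le c\,\sigma r_b\sqrt\eta .$$
The trimmed mean in the statement equals $r_b^2+\mathsf T$, so (4.2) completes the proof. $\square$

The third lemma bounds the process at $b$ in terms of the entropy at $b$ alone.

**Lemma 11.** *Fix $r_0>0$. Outside an event of probability at most $5e^{-t}$, if $P_n(W^2\mathbf 1_G)\le8\varsigma^2$, then every $b\in B$ with $0<r_b\le40\varsigma$ satisfies*
$$|(P_n-P)f_b|\le1500\,\varsigma\,\Phi_n(b,r_b)+c\,\sigma r_b\sqrt{\frac{t+|\log(r_b/r_0)|}{n}} .$$

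*Proof. Step 1: one increment.* If $u,w\in B$ and $r_u,r_w\le240\varsigma$, then
$$|f_u-f_w|\le d(u,w)(2W+2r_u+2r_w)\mathbf 1_G\le d(u,w)L,\qquad L:=2W\mathbf 1_G+960\varsigma .\tag{4.3}$$
On the event $\Omega_0:=\{P_n(W^2\mathbf 1_G)\le8\varsigma^2\}$, we have $PL^2+P_nL^2\le\Lambda^2$ with $\Lambda:=1400\varsigma$.

We use a standard self-normalization argument (compare Bercu and Touati, 2008). For all real $y$, $e^{y-y^2/2}\le1+y+y^2/2$. So for a bounded function $f$ and $\lambda>0$,
$$\mathbb E\exp\Big(n\lambda(P_n-P)f-\tfrac12n\lambda^2(P_nf^2+Pf^2)\Big)\le1 .$$
Suppose that $|f|\le aL$ with $a>0$. Markov's inequality for $\pm f$, with $\lambda=\sqrt{2\xi/n}/(a\Lambda)$, gives for all $\xi>0$
$$\mathbb P\big(\Omega_0\cap\{|(P_n-P)f|>a\Lambda\sqrt{2\xi/n}\}\big)\le2e^{-\xi}.\tag{4.4}$$

*Step 2: weighted paths.* For $s\in\mathbb D$, fix a maximal subset $\mathcal N_s$ of $B$ whose distinct points are at distance greater than $s$. Every point of $B$ is within $s$ of $\mathcal N_s$. For $u\in B$, let
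$$\mathcal C(u,s):=\{w\in\mathcal N_{s/2}:d(u,w)\le3s/2\}.$$
If $d(u,b)\le s$, this set lies in $B\cap B(b,4s)$, and a ball of radius $s/4$ contains at most one of its points. Therefore
$$d(u,b)\le s\quad\Longrightarrow\quad\log|\mathcal C(u,s)|\le H(b,4s).\tag{4.5}$$

Let $s\in\mathbb D$ with $s\le80\varsigma$, and write $s_i:=2^{-i}s$. A *path* of scale $s$ and length $p\ge1$ is a sequence $\pi=(u_0,\dots,u_p)$ such that $u_0=\bar b$ and, for each $i<p$, the set $\mathcal C(u_i,s_i)$ is finite and contains $u_{i+1}$. All its points are within $3s\le240\varsigma$ of $\bar b$. Give it the weight
$$\xi(\pi):=t+|\log(s/r_0)|+p+\sum_{i<p}\log|\mathcal C(u_i,s_i)| .$$
There are countably many paths. For fixed $s$ and $p$, induction on $p$ shows that $\sum_\pi\prod_{i<p}|\mathcal C(u_i,s_i)|^{-1}\le1$. Consequently
$$\sum_\pi2e^{-\xi(\pi)}\le2e^{-t}\sum_{s\in\mathbb D}e^{-|\log(s/r_0)|}\sum_{p\ge1}e^{-p}\le\frac{8e^{-t}}{e-1}\le5e^{-t}.$$
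By (4.3) and (4.4), outside an event of probability at most $5e^{-t}$, on $\Omega_0$ every path satisfies
$$|(P_n-P)(f_{u_p}-f_{u_{p-1}})|\le\tfrac32s_{p-1}\Lambda\sqrt{2\xi(\pi)/n}.\tag{4.6}$$

*Step 3: the chain towards $b$.* Let $0<r_b\le40\varsigma$, and take $s\in\mathbb D$ with $r_b\le s<2r_b$. Set $u_0=\bar b$, and for $i\ge1$ choose $u_i\in\mathcal N_{s_i}$ within $s_i$ of $b$. Then $d(u_i,b)\le s_i$ and $u_{i+1}\in\mathcal C(u_i,s_i)$ for all $i\ge0$.

Write $h_i:=H(b,4s_i)$, and let $p\in\{0,1,\dots,\infty\}$ be the first index with $h_p>n$. By (4.5), for each $i<p$ the sequence $(u_0,\dots,u_{i+1})$ is a path of weight at most
$$t+|\log(r_b/r_0)|+i+2+\sum_{j\le i}h_j .$$
Sum (4.6) over $i<p$, using subadditivity of the square root and $\sum_{i\ge j}s_i=2s_j$. The sum is at most
$$3\sqrt2\,\Lambda\sum_{j<p}s_j\sqrt{h_j/n}+c\,\Lambda r_b\sqrt{\frac{t+|\log(r_b/r_0)|}{n}} .$$
For every $i$, (4.3) gives $|(P_n-P)(f_b-f_{u_i})|\le\sqrt2\,\Lambda s_i$. We use this with $i=p$ if $p$ is finite, and let $i\to\infty$ otherwise. Finally $f_{u_0}=0$, and the intervals $[4s_j,8s_j)$ are disjoint subsets of $(0,16r_b)$, so that
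$$4\sum_{j\ge0}s_j\min\{1,\sqrt{h_j/n}\}\le\Phi_n(b,r_b).$$
The lemma follows because $3\sqrt2\,\Lambda/4\le1500\varsigma$ and $\varsigma\le36\sigma$. $\square$

**Proof of Theorem 1.** Put
$$\delta_0:=(K\sigma^2t/n)^{\frac1{2-\beta}},\qquad r_0:=\sqrt{K\delta_0^\beta},$$
so that $\sigma r_0\sqrt{t/n}=\delta_0$. The conclusions of the three lemmas hold together with probability at least $1-10e^{-t}$. Work on that event, fix $b\in B\setminus\{\bar b\}$, and write $r=r_b$.

Suppose first that $r\le40\varsigma$. By Lemma 9 and (2.1),
$$1500\,\varsigma\,\Phi_n(b,r)\le\kappa\hat\sigma\,\Phi_n(b,r)+c\,\sigma r\sqrt{t/n}.$$
The penalty attached to $b$ thus cancels the leading term in Lemma 11. With Lemma 10 and $\hat\sigma\le9\sigma$, we obtain
$$\Delta(b,\bar b)\ge\tfrac34\mathcal E(b)-9\kappa\sigma\,\Phi_n(\bar b,r)-c\,\sigma r\sqrt{\frac{t+|\log(r/r_0)|}{n}} .\tag{4.7}$$
If $r>40\varsigma$, then (4.2) and Lemma 9 give $\mathcal E(b)\ge r^2-3r\varsigma\ge37r\varsigma$, while
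$$|(P_n-P)f_b|\le2r(\sqrt8+1)\varsigma\le\mathcal E(b)/4 .$$
In this case (4.7) holds even without the logarithm.

We now absorb the two error terms in (4.7). Suppose that $r\le A\sigma$, so that (A1) applies to $b$. The function $\psi(\delta):=A\sigma\Phi_n(\bar b,\sqrt{K\delta^\beta})$ is nondecreasing, and $\psi(\delta)<\delta$ for $\delta>\theta_n$. Hence $\psi(\mathcal E(b))\le\max\{\theta_n,\mathcal E(b)\}$. If $A\ge36\kappa$, it follows that
$$9\kappa\sigma\,\Phi_n(\bar b,r)\le\tfrac14(\theta_n+\mathcal E(b)).$$
With $y:=r/r_0$, the last term of (4.7) is at most $c\,\delta_0\,y\sqrt{1+|\log y|}$. This is at most $c\,\delta_0$ if $y\le1$. If $y>1$, then (A1) gives $\mathcal E(b)/\delta_0\ge y^{2/\beta}\ge y^2$, so the term is at most $c\,\delta_0^{1/4}\mathcal E(b)^{3/4}$. By Young's inequality, in both cases it is at most $\frac14\mathcal E(b)+c\,\delta_0$.

Suppose instead that $r>A\sigma$. For $A$ large enough we have $r>40\varsigma$, so the logarithm is absent and the two error terms sum to at most $c\,\sigma r\le r^2/4$. This is at most $\mathcal E(b)/2$, since $\mathcal E(b)\ge r^2-2r\sigma\ge r^2/2$.

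Therefore, with $\gamma:=\theta_n/4+c\,\delta_0$,
$$\Delta(b,\bar b)\ge\tfrac14\mathcal E(b)-\gamma\qquad\text{for all }b\in B.$$
By antisymmetry, $\Upsilon(\bar b)\le\gamma$. It follows from (2.2) that
$$\tfrac14\mathcal E(\hat b_n)-\gamma\le\Delta(\hat b_n,\bar b)\le\Upsilon(\hat b_n)\le\gamma+\zeta .$$
Thus $\mathcal E(\hat b_n)\le8\gamma+4\zeta$, which is the claim for $A$ large enough. $\square$

### 4.2 Proofs of Corollaries 2, 3 and 4

If $H(\bar b,\cdot)\le m$, then $\Phi_n(\bar b,r)\le16r\sqrt{m/n}$. Hence $\theta_n\le(256A^2K\sigma^2m/n)^{1/(2-\beta)}$, and Corollary 2 follows.

Under (A2), $H(\bar b,s)\le(16C)^D$ for $s\le\rho$. The same bound holds for $s>\rho$, because then $B\cap B(\bar b,s)=B\cap B(\bar b,\rho)$ and $s/16>\rho/16$. If $n\ge600(t+2)$, apply Corollary 2 in setting (ii), with $\sigma=R$ and with $t+2$ in place of $t$, and note that $10e^{-2}<2$. Otherwise use $\mathcal E(\hat b_n)\le R^2\le600R^2(t+2)/n$. This proves Corollary 3.

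Under the hypothesis of Corollary 4, integration shows that $\Phi_n(\bar b,r)$ is at most a constant times
$$\frac{r^{1-D/2}}{\sqrt n}\ \ (D<2),\qquad\frac{1+\log_+(r\sqrt n)}{\sqrt n}\ \ (D=2),\qquad n^{-1/D}\ \ (D>2).$$
Substitute these bounds in (2.3). For $D=2$, use also that $\theta_n$ is bounded uniformly in $n$, by (2.1). $\square$

### 4.3 A construction for the lower bounds

**Losses as squared distances.** We use Katětov's (1988) extension of a metric space. Let $B$ be compact with diameter at most $1$, and let $\mathcal G$ be the set of $6$-Lipschitz functions $g:B\to[-1,1]$. On $S:=B\sqcup\mathcal G$, extend the metric by
$$d(g,b):=\sqrt{10+g(b)},\qquad d(g,g'):=\max_{b\in B}|d(g,b)-d(g',b)| .$$
Each function $d(g,\cdot)$ is $1$-Lipschitz on $B$ with values in $[3,4]$, which gives the triangle inequalities. The space $S$ is compact by the Arzelà–Ascoli theorem. If $P$ is the law of a random element $g$ of $\mathcal G$, then $F(b)=10+\mathbb Eg(b)$ and $d(X_1,b)\le4$ for all $b\in B$.

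**A tree.** Given a nonincreasing $h\ge5$, put
$$\ell_j:=16^{-j},\qquad M_j:=2\lfloor e^{h(8\ell_j)}/2\rfloor\qquad(j\ge1).$$
The integers $M_j\ge148$ are even and nondecreasing, and $h(8\ell_j)/2\le\log M_j\le h(8\ell_j)$. Let $U:=\prod_{j\ge1}\{1,\dots,M_j\}$. Set $d_U(u,u'):=\ell_j$, where $j$ is the first index at which $u$ and $u'$ differ. This space is compact. Fixing coordinates shows that, for $\varepsilon\le r$,
$$\log N(B(u,r),d_U,\varepsilon)\le\sum_{j:\ \varepsilon<\ell_j\le r}\log M_j .\tag{4.8}$$

Write $u|j:=(u_1,\dots,u_j)$, and call these finite sequences nodes. For an assignment $x$ of signs $\pm1$ to the nodes, define
$$G_x(u):=\sum_{j\ge1}\ell_j\,x_{u|j}.$$
This function is $3$-Lipschitz and $|G_x|\le1/15$. Put
$$\mu_j:=\min\Big\{1,\sqrt{\frac{\log M_j}{2n}}\Big\},\qquad\Gamma_i:=\sum_{j\ge i}\ell_j\mu_j .$$
Since $\mu_j$ is nondecreasing, so is $\Gamma_i/\ell_i$. Also $\min\{1,\sqrt{h(u)/n}\}\le2\mu_j$ for $u\in[16\ell_j,256\ell_j)$, an interval of length $240\ell_j$. Hence
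$$\Phi_n^h(r)\le480\,\Gamma_i\qquad\text{whenever }r\le16\ell_i .\tag{4.9}$$

**A planted path.** Fix $i\ge1$, and let $U_i$ be the set of $\omega\in U$ whose first $i-1$ coordinates equal $1$. Under $Q_i$, the signs are independent, equal to $-1$ at the nodes $(1,\dots,1)$ of length less than $i$, and uniform elsewhere. For $\omega\in U_i$, the law $Q_{i,\omega}$ is the same except that $x_{\omega|j}$ has mean $-\mu_j$ for each $j\ge i$. Split $U_i$ into two halves $U_i^\pm$ according to the parity of $\omega_i$. Let $\mathbb Q_i^\pm$ be the average of $Q_{i,\omega}^{\otimes n}$ over $\omega$ uniform in $U_i^\pm$. The next lemma is a second moment computation of the kind used for hidden paths by Arias-Castro et al. (2008).

**Lemma 12.** *The total variation distance between $\mathbb Q_i^\pm$ and $Q_i^{\otimes n}$ is at most $1/4$.*

*Proof.* It suffices to prove the bound for the signs at nodes of length at most $J$, for every $J\ge i$, since these events form a generating algebra. For observations $x^1,\dots,x^n$, the likelihood ratio of $Q_{i,\omega}^{\otimes n}$ with respect to $Q_i^{\otimes n}$ is then
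$$L_\omega=\prod_{l\le n}\prod_{j=i}^J\big(1-\mu_jx^l_{\omega|j}\big).$$
Under $Q_i^{\otimes n}$, the mean of $L_\omega L_{\omega'}$ is the product of $(1+\mu_j^2)^n\le M_j^{1/2}$ over those $j\in[i,J]$ with $\omega|j=\omega'|j$. Two independent uniform points of the same half agree up to index $a\ge i$ with probability $2/(M_i\cdots M_a)$. So the $\chi^2$-divergence of the mixture is at most
$$2\sum_{a\ge i}(M_i\cdots M_a)^{-1/2}\le2\sum_{p\ge1}12^{-p}=\frac2{11}.$$
The total variation distance is at most half the square root of this number. $\square$

### 4.4 Proof of Theorem 6

Take $h(s)=5\max\{1,s^{-D}\}$. Let $B$ be $[0,1]\times U$, with all points $(0,u)$ identified to one point $o$, and with
$$d((a,u),(a',u')):=|a-a'|+\min\{a,a'\}\,d_U(u,u').$$
This is a metric. Indeed, if an intermediate point has first coordinate $a''\ge\min\{a,a'\}$, the triangle inequality holds term by term. Otherwise, the first term gains $2(\min\{a,a'\}-a'')$, which exceeds the loss in the second term because $d_U\le1$. The space $B$ is compact with diameter $1$.

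Build $S$ as in Section 4.3, and let $P$ be the law of
$$g_x(a,u):=\frac\beta2\,a^{2/\beta}+a\,G_x(u),\qquad x\sim Q_1 .$$
These functions belong to $\mathcal G$. Under $Q_1$ all signs are uniform, so $P$ does not depend on $n$. We have $\bar b=o$ and $\mathcal E(a,u)=\frac\beta2a^{2/\beta}$. Since $d(o,(a,u))=a$ and $(2/\beta)^\beta\le3$, Assumption (A1) holds with $K=3$.

For $\varepsilon\le r\le1$, taking products of nets gives
$$N(B(o,r),d,\varepsilon)\le\lceil r/\varepsilon\rceil\,N(U,d_U,\varepsilon/(2r)).$$
By (4.8), $\log N(U,d_U,\varepsilon)$ is at most a constant times $\varepsilon^{-D}$. Hence (A2) holds with exponent $D$.

Let $\bar G:=\frac1n\sum_{l\le n}G_{x^l}$ and $Z:=-\min_u\bar G(u)\le1/15$. An empirical barycenter minimizes $\frac\beta2a^{2/\beta}+a\bar G(u)$. If $Z>0$, every minimizer has $\bar G(u)=-Z$ and $a=Z^{\beta/(2-\beta)}$, so that
$$\mathcal E(b_n)=\frac\beta2\,Z^{\frac2{2-\beta}}.\tag{4.10}$$

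By (4.9), $\Gamma_1\ge\Phi_n^h(1)/480$. This is at least a positive constant times $(\log n)/\sqrt n$ if $D=2$, and times $n^{-1/D}$ if $D>2$. In particular $n\Gamma_1^2\to\infty$. Under $Q_{1,\omega}^{\otimes n}$, the variable $\bar G(\omega)$ has mean $-\Gamma_1$ and variance at most $1/n$. Chebyshev's inequality gives
$$\mathbb Q_1^+(Z\ge\Gamma_1/2)\ge1-\frac4{n\Gamma_1^2}.$$
By Lemma 12, $Q_1^{\otimes n}(Z\ge\Gamma_1/2)\ge1/2$ for large $n$. Substituting in (4.10) proves the theorem. $\square$

### 4.5 Proofs of Theorem 7 and Corollary 8

Take $B=U$ and build $S$ as in Section 4.3. For $s\in\mathbb D$, the sum in (4.8) with $r=s$ and $\varepsilon=s/16$ has at most one term, and that term has $s\le8\ell_j$. Hence $H(b,s)\le h(s)$.

Let $\delta$ satisfy (3.1), and choose $i\ge1$ with $\ell_i<\delta^{\beta/2}\le16\ell_i$. By (4.9),
$$\Gamma_i\ge\delta\ge\ell_i^{2/\beta}.$$
For $\omega\in U_i$, let $P_\omega$ be the law of $G_x$ under $Q_{i,\omega}$. Suppose that $u$ first differs from $\omega$ at index $j$. There are two cases.

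- If $j<i$, then $F(u)-F(\omega)\ge\ell_j+\Gamma_i\ge\ell_j^{2/\beta}$.
- If $j\ge i$, then $F(u)-F(\omega)=\Gamma_j\ge(\ell_j/\ell_i)\,\ell_i^{2/\beta}\ge\ell_j^{2/\beta}$.

So $\bar b=\omega$, and (A1) holds with $K=1$. Moreover, $\mathcal E(u)\ge\Gamma_i\ge\delta$ whenever $u_i\ne\omega_i$.

The parity of the $i$-th coordinate of $\tilde b$ defines a test between $\mathbb Q_i^+$ and $\mathbb Q_i^-$. By Lemma 12, these measures are at total variation distance at most $1/2$, so one of the two error probabilities is at least $1/4$. Some $\omega$ in the corresponding half therefore satisfies $P_\omega^{\otimes n}(\tilde b_i\ne\omega_i)\ge1/4$. This proves Theorem 7.

For Corollary 8(a), $\Phi_n^h(r)=16r\sqrt{m/n}$, so the stated $\delta$ satisfies (3.1). By (4.8), the entropy in (A2) is at most $m(1+\log_{16}(r/\varepsilon))$, which is at most $(Cr/\varepsilon)^D$ for a suitable $C$.

For Corollary 8(b), Assumption (A3) follows from (4.8). Let $\delta=c\,\vartheta_n$ and $r=\delta^{\beta/2}$. For large $n$ we have $r\ge n^{-1/D}$, and $r\ge n^{-1/3}$ if $D=2$. Then $\Phi_n^h(r)$ is at least a constant, independent of $c$, times $r^{1-D/2}/\sqrt n$, $(\log n)/\sqrt n$ or $n^{-1/D}$, according as $D<2$, $D=2$ or $D>2$. In each case (3.1) holds for $c$ small enough. $\square$

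## A Measurable choice of the estimator

Fix the data. By (2.1) and the triangle inequality, with $r=d(b,b')$,
$$\Delta(b,b')\le-r^2+2r\max_id(X_i,b)+16\kappa\hat\sigma r .$$
Also $\Delta(b,b)=0$. So $\Upsilon(b)$ is finite and nonnegative, and the supremum defining it may be restricted to a bounded set of points $b'$, locally uniformly in $b$.

Let $a(b):=(\min\{1,\sqrt{H(b,s)/n}\})_{s\in\mathbb D}\in[0,1]^{\mathbb D}$. The function $\Phi_n(b,r)$ is $16$-Lipschitz in $r$. It is also continuous in $a(b)$ for the product topology, uniformly over bounded $r$. Hence $\Upsilon(b)$ is a continuous function of $(b,a(b))$.

Choose a sequence $(b^j)$ in $B$, independent of the data, such that the pairs $(b^j,a(b^j))$ are dense in $\{(b,a(b)):b\in B\}$. This is possible because $B\times[0,1]^{\mathbb D}$ is separable and metrizable. Then $\inf_j\Upsilon(b^j)=\inf_B\Upsilon$. Each $\Upsilon(b^j)$ is a supremum of continuous functions of the data, hence measurable. The first $b^j$ satisfying (2.2) is therefore a measurable penalized barycenter.
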